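\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}

\title{Sharp criteria for the differentiability of reward functionals of Markovian randomized stopping times for nondegenerate diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Markovian randomized stopping times whose reward functionals are continuously differentiable. The process is a nondegenerate diffusion in any dimension with locally Lipschitz coefficients, the discount rate is positive, and we consider locally bounded rewards in the interior of the state space. The constant payoff decides the question. If its reward is $C^1$, then so is the reward of every Dini continuous payoff inside the continuation region, and of every $C^{1,1}$ payoff across the boundary of that region, however irregular. In dimension at least two, neither modulus of continuity can be weakened. We also give explicit criteria in terms of the stopping measure, which in dimension one are necessary and sufficient.
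\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 60G40; secondary 60J55, 60J60, 35J10\\
\textit{key words:} reward functional, Markovian randomized stopping times, diffusion, smooth fit, Kato class}

\section{Introduction}

Candidates for equilibria in stopping games are usually computed and verified through reward functionals
\[
J^g_\tau(x):=\Ex_x[e^{-r\tau}g(X_\tau)],
\]
where $X$ is a diffusion with generator $L$. Mixed Markov strategies in such games are described by \emph{Markovian randomized stopping times}, see \cite{CL,CS,DGM}. Such a time stops $X$ when it leaves an open set $D$, the continuation region, and before that at a rate given by a measure $\lambda$ on $D$. Formally,
\begin{equation}\label{eq:formal}
(L-r)J^g_\tau=(J^g_\tau-g)\lambda\quad\text{on }D,\qquad J^g_\tau=g\quad\text{off }D.
\end{equation}
To paste local solutions of \eqref{eq:formal} together, or to use $J^g_\tau$ in a verification argument, one needs to know whether it has kinks. Kinks can arise inside $D$, where $\lambda$ is irregular, and on $\partial D$, where $\lambda$ may explode.

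Schultz \cite[Theorem 1]{Sch} studied linear diffusions on an interval contained in $D$. He showed that $J^g_\tau$ is continuous up to the endpoints if $g$ is bounded and $\lambda$ is finite. For H\"older continuous $g$ he showed that $J^g_\tau$ is $C^2$ if $\lambda$ has a H\"older continuous density, and $C^1$ if the density is piecewise H\"older continuous. These conditions are only sufficient. Differentiability across $\partial D$ and higher dimensions are not covered.

More is known about some related equations. In dimension one, the interior theory for general killing measures is classical \cite[Chapter 4]{IM}, and Ruf \cite{Ruf} recently obtained interior regularity of Feynman--Kac semigroups with bounded potentials under the Engelbert--Schmidt conditions. In higher dimensions, Kato-type conditions are known to give continuity or differentiability of solutions of Schr\"odinger equations \cite{AS,Sim}. At the boundary, the closest work is that of Ponce and Wilmet \cite{PW} on $-\Delta u+Vu=f$ in a smooth domain, with $0\le V\in L^1_{\rm loc}$ and bounded $f\ge0$. They show that the datum $f=1$ decides whether $u$ has, at a given boundary point, a normal derivative represented by the Poisson formula. For $V\le C\dist(\cdot,\partial D)^{-2}$, an integral test of Ancona \cite{Anc} decides whether this derivative vanishes. These results concern the normal derivative at one point of a smooth boundary. We are interested in continuity of the full gradient for an arbitrary open set.

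Our main result, Theorem \ref{thm:main}, gives necessary and sufficient conditions in every dimension. It applies to nondegenerate diffusions with locally Lipschitz coefficients and to locally bounded rewards, in the interior of the state space. Necessity requires $r>0$. The central statement is that, with no regularity assumption on $D$ or $\lambda$,
\[
x\mapsto\Ex_x[e^{-r\tau}]\ \text{ is }C^1
\qquad\Longleftrightarrow\qquad
J^g_\tau\ \text{ is }C^1\text{ for all }g\in C^{1,1}.
\]
This includes smooth fit on $\partial D$. Inside $D$ the equivalence extends to Dini continuous payoffs and to $C^2$, and we identify the measures for which even measurable payoffs have $C^1$ rewards. For $d=1$ we express the criterion explicitly through $\lambda$ and extend it to all $g\in C^1$. For general $d$ we give an integral test for rates bounded by $C\dist(\cdot,\partial D)^{-2}$ which ensures smooth fit for every open set. Theorem \ref{thm:sharp} shows that this test is sharp, and that for $d\ge2$ both payoff classes are optimal for $C^1$ regularity.

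\section{General framework}

Let $X$ be a strong Markov process with continuous paths in a Borel set $I\subset\R^d$, $d\ge1$. In the interior $I^\circ$ it satisfies
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,
\]
where $\mu,\sigma$ are locally Lipschitz on $I^\circ$ and $a:=\sigma\sigma^\top$ is positive definite at each point of $I^\circ$. Put $L:=\frac12\sum a_{ij}\partial_{ij}+\mu\cdot\nabla$. Let $E$ be a standard exponential variable, independent of $(X,W)$, which we include in the initial $\sigma$-field. The first exit time from an open set $V$ is $\tau^V$. Balls $B(x,\rho)$ are open, and $B\Subset V$ means that $\overline B$ is a compact subset of $V$. The letters $c,C$ denote positive constants which may change from line to line.

For a ball $B\Subset I^\circ$ let $G_B(x,y)$ be the Green function of $L$ with respect to Lebesgue measure. For measures $\nu$ and functions $f$ we write
\[
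G_B\nu(x):=\int_BG_B(x,y)\,\nu(dy),\qquad G_Bf:=G_B(f\,dy),\qquad H_Bf(x):=\Ex_x[f(X_{\tau^B})].
\]

Let $D\subset I$ be relatively open and let $\lambda$ be a Radon measure on $D$. Let $A$ be a nonnegative additive functional of $X$ which is finite and continuous on $[0,\tau^D)$ and equals $\infty$ from $\tau^D$ on. We assume that $\lambda$ is its Revuz measure, in the sense that
\begin{equation}\label{eq:revuz}
\Ex_x\Big[\int_0^{\tau^B}f(X_t)\,dA_t\Big]=G_B(f\lambda)(x),\qquad x\in B,
\end{equation}
for all balls $B\Subset D\cap I^\circ$ and measurable $f\ge0$. The associated \emph{Markovian randomized stopping time} is
\[
\tau=\tau^{D,\lambda}:=\inf\{t\ge0:A_t\ge E\},
\]
and $\mathcal Z$ is the set of all such times. We say that $\tau$ \emph{has rate} $\psi$ if $A_t=\int_0^t\psi(X_s)ds$ for $t<\tau^D$. In that case $\lambda=\psi\,dx$. For $d=1$ every Radon measure occurs, with $A_t=\int l^y_t\,a(y)^{-1}\lambda(dy)$ and $l$ the semimartingale local time. This is the class considered in \cite{Sch}, where the measure is normalized as $\lambda/a$.

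Fix $r\ge0$. For Borel $g:I\to\R$ put $J^g_\tau(x):=\Ex_x[e^{-r\tau}g(X_\tau);\tau<\infty]$, abbreviated to $J$. We call $g$ \emph{admissible} on an open set $U$ if $g$ and $J^{|g|}_\tau$ are locally bounded on $U$. Every bounded $g$ is admissible. Since $\PR_x(\tau>t\mid X)=e^{-A_t}$, the strong Markov property gives
\begin{equation}\label{eq:markov}
J(x)=\Ex_x[e^{-r\tau}g(X_\tau);\tau\le T]+\Ex_x[e^{-rT}J(X_T);T<\tau]
\end{equation}
for $x\in B\Subset U$ and $T=\tau^B$. Finally, let $q:=r$ if $r>0$ and $q:=1$ if $r=0$, and set
\[
\varphi(x):=\Ex_x[e^{-q\tau}],\qquad w(x):=1-\varphi(x)=\Ex_x\Big[\int_0^\infty qe^{-qt-A_t}dt\Big].
\]
Then $w>0$ on $D$, whereas $w=0$ and $J=g$ on $I\setminus D$.

A function is \emph{Dini continuous} on a set if, on each compact subset, it has a nondecreasing modulus of continuity $\omega$ with $\int_0^1\omega(t)\,dt/t<\infty$. We write $C^{1,1}(U)$ for the functions with locally Lipschitz gradient on $U$. A measure $\nu$ satisfies the \emph{gradient Kato condition} on $U$ if
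\begin{equation}\label{eq:kato}
\lim_{\rho\searrow0}\ \sup_{x\in K}\int_{B(x,\rho)}|x-y|^{1-d}\,\nu(dy)=0\qquad\text{for all compact }K\subset U.
\end{equation}
For $d=1$ the integrand is $1$, and \eqref{eq:kato} says that $\nu$ has no atoms in $U$.

\section{Main result}

\begin{theorem}\label{thm:main}
Let $\tau=\tau^{D,\lambda}\in\mathcal Z$, let $U\subset I^\circ$ be open and let $r>0$. All payoffs $g$ below are admissible on $U$.
\begin{enumerate}[(i)]
\item Let $U\subset D$ and $k\in\{1,2\}$. The following are equivalent:
\begin{enumerate}[(a)]
\item $J^g_\tau\in C^k(U)$ for every $g$ which is Dini continuous on $U$;
\item $\varphi\in C^k(U)$;
\item $G_B\lambda\in C^k(B)$ for every ball $B\Subset U$.
\end{enumerate}

\item Let $U\subset D$. Then $J^g_\tau\in C^1(U)$ for every $g$ if and only if $\lambda$ satisfies \eqref{eq:kato}.

\item Let $U$ be arbitrary. Then $J^g_\tau\in C^1(U)$ for every $g\in C^{1,1}(U)$ if and only if $\varphi\in C^1(U)$. In this case $\nabla J^g_\tau=\nabla g$ on $U\setminus D$ for all these $g$.

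\item Let $D\ne\R^d$, $\delta:=\dist(\cdot,\R^d\setminus D)$, and let the eigenvalues of $a$ be at most $\Lambda$ on $U$. Let $M<\infty$ and let $p:(0,\infty)\to[0,\infty)$ be nonincreasing and $C^1$ with $t^2p(t)\le M$. Suppose that $\tau$ has a rate $\psi$ with
\[
\frac{\Lambda(d-1)}{2\delta^2}+p(\delta)\le\psi\le\frac M{\delta^2}\qquad\text{on }U\cap D.
\]
If $\int_0^1tp(t)\,dt=\infty$, then $\varphi\in C^1(U)$.

\item Let $d=1$. Then $\varphi\in C^1(U)$ if and only if $\lambda$ has no atoms in $U\cap D$ and
\begin{equation}\label{eq:test}
\int_{Q\cap B(z,\rho)}|y-z|\,\lambda(dy)=\infty\qquad\text{for all }\rho>0
\end{equation}
whenever $z\in U$ is an endpoint of a connected component $Q$ of $D$. In this case $J^g_\tau\in C^1(U)$ for every $g\in C^1(U)$.

\item Let $d=1$. Then every $J^g_\tau$ is locally Lipschitz on $U\cap D$. For $z,Q$ as in (v), we have $\lim_{Q\ni x\to z}J^g_\tau(x)=g(z)$ for every $g$ if and only if \eqref{eq:test} fails.
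\end{enumerate}
For $r=0$ the same holds, except that in (i)--(iii) the regularity of the functions $J^g_\tau$ need not imply the conditions on $\varphi$ and $\lambda$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $X$ be Brownian motion in $\R^d$ and $r>0$. Let $\omega$ be a nondecreasing concave modulus of continuity.
\begin{enumerate}[(i)]
\item Let $d\ge2$ and $\int_0^1\omega(t)\,dt/t=\infty$. There are $\tau\in\mathcal Z$ with $D=\R^d$ and $\varphi\in C^1(\R^d)$, and a bounded $g$ with modulus $C\omega$, such that $J^g_\tau\notin C^1(\R^d)$.
\item Let $d\ge2$ and $\omega(t)/t\to\infty$ as $t\searrow0$. There are $\tau\in\mathcal Z$ with $\varphi\in C^1(\R^d)$, and $g\in C^1_c(\R^d)$ whose gradient has modulus $C\omega$, such that $J^g_\tau$ is not locally Lipschitz.
\item Let $p\ge0$ be $C^1$ on $(0,\infty)$ with $\int_0^1tp(t)\,dt<\infty$. If $D=\R^d\setminus\{0\}$ and $\tau$ has rate $\frac{d-1}{2|x|^2}+p(|x|)$, then $\varphi\notin C^1(\R^d)$.
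\end{enumerate}
\end{theorem}

\begin{remark*}
For admissible payoffs, parts (i) and (ii) of Theorem \ref{thm:main} contain the $C^2$ and $C^1$ statements of \cite{Sch}: a H\"older density has a $C^2$ potential, and an absolutely continuous measure has no atoms.

Our contribution consists of (i), the necessity in (ii) for $d\ge2$, (iii)--(v), and Theorem \ref{thm:sharp}. The sufficiency of \eqref{eq:kato} is a standard type of result, cf.\ \cite{Sim}, and the same condition is used for singular drifts in \cite{BC}. Part (vi) is essentially Feller's boundary test with a killing measure, cf.\ \cite{IM}. We include it because it sharpens the condition $\lambda(Q)<\infty$ of \cite{Sch} and complements (v): one integral decides between continuity for all measurable payoffs and smooth fit for all $C^1$ payoffs.

The exception for $r=0$ is needed. If $X$ is Brownian motion, $D=\R$ and $\lambda$ is the unit mass at $0$, then $J^g_\tau\equiv g(0)$ for every $g$.
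\end{remark*}

We use the following classical facts. For $u\in W^{1,1}_{\rm loc}$ we understand $Lu$ weakly:
\[
\langle Lu,\phi\rangle:=\int\big(-\tfrac12a\nabla u\cdot\nabla\phi+\phi\,b\cdot\nabla u\big)dx,\qquad\phi\in C^1_c,
\]
where $b_i:=\mu_i-\frac12\sum_j\partial_ja_{ij}$ is locally bounded. Let $B\Subset I^\circ$ be a ball, $G=G_B$, and $K\subset B$ compact.
\begin{enumerate}[(G1)]
\item If $\nu$ is a finite signed measure on $B$, then $G\nu\in W^{1,1}_{\rm loc}(B)$ and $LG\nu=-\nu$. For almost every $x$, $\nabla G\nu(x)$ equals the absolutely convergent integral $\int\nabla_xG(x,y)\nu(dy)$.
\item $G(\cdot,y)\in C^2(B\setminus\{y\})$, and $|\nabla^j_xG(x,y)|\le C|x-y|^{2-d-j}$ for $j=1,2$, $x\in K$ and $y\in B\setminus\{x\}$. For $d\ge2$ also $G(x,y)\le C|x-y|^{3/2-d}$, a crude bound which covers the logarithm for $d=2$. For $d=1$, $G$ is bounded and uniformly Lipschitz in $x$.
\item $|\nabla_xG(x,y)|\ge c|x-y|^{1-d}$ for $x\in K$ and $0<|x-y|<c$.
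\item $G1$ is bounded and belongs to $C^2(B)$. If $f$ is bounded and measurable on $\partial B$, then $H_Bf\in C^2(B)$ and $LH_Bf=0$.
\end{enumerate}
For $d=1$ these follow from the explicit formula for $G$. For $d\ge2$ they follow from Schauder theory and Levi's construction of $G$, whose leading singularity is the fundamental solution with frozen coefficients; see \cite[Chapter III]{Mir} and \cite[Chapter 6]{GT}.

We also use the rescaled form of the interior estimate \cite[Theorem 8.32, Corollary 8.36]{GT}. Let $B(x,\rho)$ lie in a fixed compact subset of $I^\circ$. If $h\in C^1(B(x,\rho))$ solves $Lh+\beta\cdot\nabla h=f$ weakly, with $\beta,f$ measurable and $\rho|\beta|\le C_0$, then
\begin{equation}\label{eq:grad}
|\nabla h(x)|\le C\big(\rho^{-1}\|h\|_\infty+\rho\|f\|_\infty\big).
\end{equation}
Here $C$ depends only on $L$, the compact set and $C_0$.

The first lemma describes how the regularity of a potential changes when its measure is multiplied by a function.

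\begin{lemma}\label{lem:pot}
Let $B\Subset I^\circ$ be a ball, $G=G_B$, and $\nu$ a finite measure on $B$.
\begin{enumerate}[(i)]
\item If $G\nu\in C^1(B)$, then $\nu$ has no atoms, and $G(f\nu)$ is locally H\"older continuous for every bounded measurable $f$.
\item $G(f\nu)\in C^1(B)$ for every bounded measurable $f$ if and only if $\nu$ satisfies \eqref{eq:kato} on $B$.
\item If $k\in\{1,2\}$, $G\nu\in C^k(B)$ and $f$ is Dini continuous on $\overline B$, then $G(f\nu)\in C^k(B)$.
\end{enumerate}
\end{lemma}

\begin{remark*}
In (iii) we subtract $f(x)$ under the integral, as in the classical treatment of Newtonian potentials \cite[Lemma 4.2]{GT}. The assumption on $G\nu$ takes the place of the cancellation that Lebesgue measure provides there.
\end{remark*}

\begin{proof}
Put $v:=G\nu$ and $F:=G(f\nu)$, and let $K\subset B$ be a closed ball. We use the following \emph{continuity principle}. Let a kernel $N(x,y)$ be continuous in $x$ off the diagonal and bounded away from the diagonal. If $\sup_{x\in K}\int_{B(x,\rho)}|N(x,y)|\nu(dy)\to0$ as $\rho\searrow0$, then $\int N(\cdot,y)\nu(dy)$ is continuous on $K$. Indeed, it is the uniform limit of the integrals obtained by cutting off $N$ continuously near the diagonal.

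(i) Test $Lv=-\nu$ with a cutoff function which equals $1$ on $B(x,\rho)$, is supported in $B(x,2\rho)$ and has gradient at most $2/\rho$. This gives
\begin{equation}\label{eq:growth}
\nu(B(x,\rho))\le C\rho^{d-1},\qquad x\in K,
\end{equation}
for small $\rho$, and hence for all $\rho$. For $d\ge2$ this excludes atoms. For $d=1$ an atom would be a jump of $av'$, and $F$ is Lipschitz by (G2). Let $d\ge2$, $x,z\in K$ and $h:=|x-z|$. By (G2) and a dyadic summation using \eqref{eq:growth},
\begin{align*}
|F(x)-F(z)|&\le C\int_{B(z,2h)}\big(|x-y|^{3/2-d}+|z-y|^{3/2-d}\big)\nu(dy)\\
&\quad+Ch\int_{B\setminus B(z,2h)}|z-y|^{1-d}\nu(dy)\ \le\ Ch^{1/2}.
\end{align*}

(ii) Condition \eqref{eq:kato} implies \eqref{eq:growth}, so $F$ is continuous by the preceding argument. By (G2) and the continuity principle, the weak gradient in (G1) is continuous. Hence $F\in C^1(B)$ and
\begin{equation}\label{eq:gradF}
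\nabla F(x)=\int\nabla_xG(x,y)f(y)\,\nu(dy)\qquad\text{for every }x\in B.
\end{equation}

Conversely, suppose that $F\in C^1(B)$ for all bounded $f$. By (i), $\nu$ has no atoms. Fix $x$ and a coordinate vector $e_i$. The functions $n(G(x+e_i/n,\cdot)-G(x,\cdot))$ lie in $L^1(\nu)$, and their integrals against every bounded $f$ converge. By the Vitali--Hahn--Saks theorem they are uniformly integrable. They converge to $\partial_{x_i}G(x,\cdot)$ off the point $x$, and therefore in $L^1(\nu)$. So \eqref{eq:gradF} holds again.

It follows that $x\mapsto\partial_{x_i}G(x,\cdot)$ is continuous for the weak topology of $L^1(\nu)$. The image of $K$ is thus weakly compact, and uniformly integrable by the Dunford--Pettis theorem. As $\nu$ has no atoms, $\sup_{x\in K}\nu(B(x,\rho))\to0$. Hence $\sup_{x\in K}\int_{B(x,\rho)}|\nabla_xG(x,y)|\nu(dy)\to0$, and (G3) gives \eqref{eq:kato}.

(iii) Let $\omega$ be a Dini modulus of $f$ and set
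\[
T_k(x):=\int\nabla_x^kG(x,y)\,(f(y)-f(x))\,\nu(dy).
\]
If $k=2$, then $\nu$ has the continuous density $-Lv$. So for either value of $k$ we have $\nu(B(x,\rho))\le C\rho^{d-2+k}$ on $K$. By (G2), the absolute contribution of $B(x,\rho)$ to $T_k(x)$ is at most $C\int_0^{2\rho}\omega(t)\,dt/t$. Hence $T_k$ is continuous.

For $k=1$, $F$ is continuous by (i), and its weak gradient is $f\nabla v+T_1$ by (G1). Thus $F\in C^1(B)$.

For $k=2$, $\nu$ satisfies \eqref{eq:kato}, so \eqref{eq:gradF} applies to both $F$ and $v$. For $x,z\in K$ and $h=|x-z|$ we get
\begin{align*}
&\nabla F(x)-\nabla F(z)-f(z)\big(\nabla v(x)-\nabla v(z)\big)-T_2(z)(x-z)\\
&\qquad=\int\big[\nabla_xG(x,y)-\nabla_xG(z,y)-\nabla_x^2G(z,y)(x-z)\big](f(y)-f(z))\,\nu(dy).
\end{align*}
Let $x\to z$. The ball $B(z,2h)$ contributes at most $Ch\big(\omega(2h)+\int_0^{2h}\omega(t)\,dt/t\big)=o(h)$. Outside this ball, the bracket divided by $h$ is bounded by $C|z-y|^{-d}$ and tends to $0$ pointwise. By dominated convergence this part is $o(h)$ as well. Therefore $\nabla^2F=f\nabla^2v+T_2$, which is continuous.
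\end{proof}

The next lemma is the usual Feynman--Kac perturbation identity. It gives a precise meaning to \eqref{eq:formal}.

\begin{lemma}\label{lem:eq}
Let $U\subset I^\circ$ be open, $B\Subset U\cap D$ a ball and $G=G_B$. Then, on $B$,
\begin{equation}\label{eq:w}
w+G(w\lambda)=H_Bw+qG\varphi,\qquad Lw=w\lambda-q\varphi.
\end{equation}
If $G\lambda$ is finite and $g$ is admissible on $U$, then also
\begin{equation}\label{eq:J}
J=H_BJ+G((g-J)\lambda)-rGJ,\qquad LJ=(J-g)\lambda+rJ.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $g\ge0$. Put $T:=\tau^B$, $R_t:=rt+A_t$ and $dN_t:=g(X_t)dA_t$. Both $R$ and $N$ are finite and continuous on $[0,T]$. By \eqref{eq:markov},
\[
J(x)=\Ex_x\Big[\int_0^Te^{-R_t}dN_t+e^{-R_T}J(X_T)\Big].
\]
The strong Markov property, optional projection and Tonelli's theorem give
\begin{align*}
\Ex_x\Big[\int_0^TJ(X_s)dR_s\Big]
&=\Ex_x\Big[\int_0^Te^{R_s}\Big(\int_s^Te^{-R_t}dN_t+e^{-R_T}J(X_T)\Big)dR_s\Big]\\
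&=\Ex_x\Big[\int_0^T(1-e^{-R_t})dN_t+(1-e^{-R_T})J(X_T)\Big].
\end{align*}
Adding the two identities and using \eqref{eq:revuz}, we obtain
\[
J+G(J\lambda)+rGJ=H_BJ+G(g\lambda).
\]
The same computation for $w$, with $R_t=qt+A_t$ and $N_t=qt$, gives $w+G(w\lambda)+qGw=H_Bw+qG1$. The right-hand side of this identity is finite without any assumption on $\lambda$. The weak equations follow from (G1) and (G4).
\end{proof}

The last lemma compares $J-g$ with $w$ on balls which may meet $\partial D$.

\begin{lemma}\label{lem:comp}
Let $U\subset I^\circ$ be open, $B=B(z,R)\Subset U$, $B':=B(z,R/2)$ and $m(x):=\Ex_x[\tau\wedge\tau^B]$. Let $g$ be admissible on $U$. The following hold on $B'$.
\begin{enumerate}[(i)]
\item $cm\le w\le Cm$.
\item If $g\in C^{1,1}(U)$, then $|J-g|\le Cw$.
\item If $g$ is continuous on $U$, then $|J-g|\le\eps+C_\eps m$ for every $\eps>0$.
\end{enumerate}
\end{lemma}

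\begin{proof}
Let $T:=\tau^B$, $S:=\tau\wedge T$ and $x\in B'$. Choose a smooth $\chi\ge0$ which vanishes on $B'$ and equals $1$ on $\partial B$. Dynkin's formula yields
\begin{equation}\label{eq:exit}
\PR_x(T<\tau)\le\Ex_x[\chi(X_S)]\le Cm(x).
\end{equation}
Hence $w(x)\le qm(x)+\PR_x(T<\tau)\le Cm(x)$. For the lower bound we use the identity $S=\int_0^Se^{-qt}(1+q(S-t))dt$. By the Markov property, $\Ex_x[(S-t)^+]\le\PR_x(S>t)\sup_{y\in B}\Ex_y[T]$. So $m(x)\le C\Ex_x[\int_0^Se^{-qt}dt]\le Cw(x)$, which proves (i).

By \eqref{eq:markov},
\[
J(x)-g(x)=\big(\Ex_x[e^{-rS}g(X_S)]-g(x)\big)+\Ex_x[e^{-rT}(J-g)(X_T);T<\tau].
\]
The last term is at most $Cm(x)$ in absolute value, by \eqref{eq:exit}. For smooth $g$, Dynkin's formula bounds the first term by $C\|g\|_{C^2(\overline B)}m(x)$. In the first term we now approximate $g$ uniformly on $\overline B$ by its mollifications. This gives (iii). If $g\in C^{1,1}(U)$, the mollifications are bounded in $C^2(\overline B)$, which gives (ii).
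\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We allow $r\ge0$ and indicate where $r>0$ is used.

\medskip\noindent
(i) If $r>0$, then (b) is the case $g=1$ of (a).

Assume (b) and let $B\Subset U$. By (G4) and Lemma \ref{lem:pot}(iii) for Lebesgue measure, $G_B\varphi\in C^2(B)$. So $G_B(w\lambda)\in C^k(B)$ by \eqref{eq:w}. Since $w$ is positive and $C^1$ on $U$, the function $1/w$ is Lipschitz on $\overline B$. Lemma \ref{lem:pot}(iii) with $\nu=w\lambda$ and $f=1/w$ gives (c).

Assume (c). By \eqref{eq:J} and Lemma \ref{lem:pot}(i), $J$ is locally H\"older continuous on $U$. If $g$ is Dini continuous on $U$, then so is $g-J$. By Lemma \ref{lem:pot}(iii) and (G4), each of the three terms representing $J$ in \eqref{eq:J} is $C^k$. This proves (a).

\medskip\noindent
(ii) Under \eqref{eq:kato}, Lemma \ref{lem:pot}(ii) applies to $\lambda$ and to Lebesgue measure on each ball $B\Subset U$. So $J\in C^1(U)$ by \eqref{eq:J}.

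Conversely, let $r>0$ and suppose that $J^g_\tau\in C^1(U)$ for all bounded $g$. By (i), $G_B\lambda\in C^1(B)$. As $J$ is Lipschitz on $\overline B$, Lemma \ref{lem:pot}(iii) gives $G_B(J\lambda)\in C^1(B)$. Now \eqref{eq:J} shows that $G_B(g\lambda)\in C^1(B)$ for every bounded $g$. Lemma \ref{lem:pot}(ii) yields \eqref{eq:kato} on every ball $B\Subset U$, and hence on $U$.

\medskip\noindent
(iii) For $r>0$, necessity is again the case $g=1$. Assume $\varphi\in C^1(U)$ and $g\in C^{1,1}(U)$, and put $u:=J-g$. By (i), $u\in C^1(U\cap D)$, and \eqref{eq:J} applies there. Every $z\in U\setminus D$ is a minimum of $w$, so $w(z)=0$ and $\nabla w(z)=0$. By Lemma \ref{lem:comp}(ii), $u$ is differentiable at $z$ with $\nabla u(z)=0$. It remains to show that $\nabla u(x)\to0$ as $D\ni x\to z$.

We remove $\lambda$ from the equation by a Doob transform. The function $h:=u/w$ is $C^1$ on $U\cap D$, and it is bounded near $z$ by Lemma \ref{lem:comp}(ii). For $C^1$ functions, the weak definition of $L$ gives the product rule $L(hw)=hLw+wLh+a\nabla w\cdot\nabla h$. By Lemma \ref{lem:eq},
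\[
Lu=u\lambda+rJ-Lg,\qquad hLw=u\lambda-q\varphi h.
\]
The terms containing $\lambda$ cancel, and we obtain
\begin{equation}\label{eq:h}
Lh+\frac{a\nabla w}{w}\cdot\nabla h=\frac{rJ-Lg+q\varphi h}{w}\qquad\text{on }U\cap D.
\end{equation}
The numerator on the right is bounded near $z$.

Let $\eps\in(0,1)$, and let $x\in D$ be so close to $z$ that $|\nabla w|\le\eps$ on $B(z,2|x-z|)$. Put $\rho:=w(x)/(2\eps)$. Then $0<\rho\le|x-z|/2$, and $w\ge w(x)/2$ on $B(x,\rho)$. In particular $B(x,\rho)\subset D$, and $\rho|\nabla w|/w\le1$ on this ball. So \eqref{eq:grad} applies to \eqref{eq:h} and gives
\[
|\nabla h(x)|\le C\Big(\frac1\rho+\frac\rho{w(x)}\Big),
\]
with $C$ independent of $x$ and $\eps$. Consequently
\[
|\nabla u(x)|\le|h(x)||\nabla w(x)|+w(x)|\nabla h(x)|\le C(\eps+|x-z|).
\]
Since $\eps$ was arbitrary, $u\in C^1(U)$.

\medskip\noindent
(iv) The rate is locally bounded on $U\cap D$. So $w\in C^1(U\cap D)$ by (ii), applied with discount rate $q$. Fix $z_0\in U\setminus D$ and a ball $B=B(z_0,R)\Subset U$ with $R\le1/8$. Choose $\eps>0$ with $\eps M\le1/2$ and $\eps\Lambda(d+3)\le2$. Our barrier is
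\[
V(t):=t\exp\Big(-\eps\int_t^1sp(s)\,ds-2\sqrt t\Big),\qquad0<t\le1/4.
\]
We have $V(t)\ge e^{-1}t^{3/2}$, and $V(t)=o(t)$ as $t\searrow0$ because the integral diverges. With $\ell:=\eps tp-t^{-1/2}$ we have $V'/V=1/t+\ell$ and $V''/V=\ell'+2\ell/t+\ell^2$. Since $p'\le0$ and $\ell^2\le\eps p+1/t$, it follows that
\[
0\le\frac{V'}V\le\frac1t+\eps tp\le\frac2t,\qquad\frac{V''}V\le4\eps p-t^{-3/2}.
\]

Let $z\in B\setminus D$ and $v(y):=V(|y-z|)$. For $y\in B\cap D$ put $t:=|y-z|$ and $n:=(y-z)/t$. Let $\theta>0$ be a lower bound for the eigenvalues of $a$ on $B$. Then
\begin{align*}
Lv&=\tfrac12V''\,n^\top an+\frac{V'}{2t}\big(\tr a-n^\top an\big)+V'\mu\cdot n\\
&\le\Big(\frac{\Lambda(d-1)}{2t^2}+\frac{\eps\Lambda(d+3)}2\,p(t)-\frac\theta2t^{-3/2}+\frac{2|\mu|}t\Big)V.
\end{align*}
As $t\ge\delta(y)$ and $p$ is nonincreasing, the first two terms in the bracket add up to at most $\psi(y)$. After decreasing $R$, the last two add up to at most $-\theta t^{-3/2}/4$. So $Lv-\psi v\le-c$ on $B\cap D$, with $c$ independent of $z$. Apply It\^o's formula to $e^{-A_t}v(X_t)$ along an exhaustion of $B\cap D$. Since $v\ge0$, this gives
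\[
c\,\Ex_x[\tau\wedge\tau^B]=c\,\Ex_x\Big[\int_0^{\tau^{B\cap D}}e^{-A_t}dt\Big]\le v(x),\qquad x\in B\cap D.
\]
For $x\in B(z_0,R/2)\cap D$, take for $z$ a nearest point of $\R^d\setminus D$, which lies in $B$. Lemma \ref{lem:comp}(i) shows that $w(x)\le CV(\delta(x))=o(\delta(x))$ as $x\to z_0$.

In particular, $w$ is differentiable at $z_0$ with gradient $0$. On $B(x,\delta(x)/2)$ we have $w=o(\delta(x))$ and, by \eqref{eq:w}, $|Lw|\le4M\delta(x)^{-2}w+q$. So \eqref{eq:grad} gives $\nabla w(x)\to0$ as $D\ni x\to z_0$. Since $z_0$ was arbitrary, $w\in C^1(U)$.

\medskip\noindent
(v) We may assume that $U$ is an interval. Let $s\in C^2(U)$ be a scale function, so that $s'>0$ and $Lu=\frac12as'(u'/s')'$. We use $s$ as the space variable. For $d=1$ the potentials $G_B\lambda$ are finite, and the equations of Lemma \ref{lem:eq} become
\begin{equation}\label{eq:scale}
J''=(J-g)\kappa+r\zeta J,\qquad w''=w\kappa-q\zeta\varphi\qquad\text{on }U\cap D.
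\end{equation}
Here $\zeta$ is positive and continuous on $U$, and $\kappa$ is the image of $2\lambda/(as')$ under $s$. The change of variable preserves $C^1$ regularity. Moreover, $\kappa$ is atomless, or satisfies \eqref{eq:test}, exactly when $\lambda$ does.

\emph{Necessity.} Let $\varphi\in C^1(U)$. By (i) and Lemma \ref{lem:pot}(i), there are no atoms. Let $z\in U$ be, say, the left endpoint of $Q$. Then $w(z)=w'(z)=0$, and $M_\rho:=\max_{[z,z+\rho]}w'>0$ for small $\rho$. By \eqref{eq:scale},
\[
M_\rho\le\int_{(z,z+\rho)}w\,d\kappa\le M_\rho\int_{(z,z+\rho)}(y-z)\,\kappa(dy).
\]
So the last integral is at least $1$ for all small $\rho$, and must therefore be infinite.

\emph{Sufficiency.} Assume both conditions on $\lambda$, let $g\in C^1(U)$ and put $u:=J-g$. By (ii), $u\in C^1(U\cap D)$. At $z\in U\setminus D$ the function $u$ vanishes. It is continuous there by Lemma \ref{lem:comp}(iii), since $m(x)\le\Ex_x[\tau^{B\setminus\{z\}}]\to0$ as $x\to z$. Choose $F\in C^2(U)$ with $F''=r\zeta J$ and put $\gamma:=g-F\in C^1(U)$. Then
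\[
(u+\gamma)''=u\kappa\qquad\text{on }U\cap D,
\]
and this set contains all points of $U$ where $u\ne0$.

Suppose that $u>0$ on $(\alpha,\beta)$ and $u(\alpha)=u(\beta)=0$. Then $u+\gamma$ is convex on $[\alpha,\beta]$. It lies above $\gamma$ and agrees with $\gamma$ at both ends. Hence $\gamma'(\alpha)\le(u+\gamma)'\le\gamma'(\beta)$ on $(\alpha,\beta)$, so $|u'|$ is at most the oscillation of $\gamma'$ on $[\alpha,\beta]$. The same bound holds if $u<0$. Consequently, between any two zeros of $u$, the Lipschitz constant of $u$ is at most the oscillation of $\gamma'$ between them.

Let $z\in U\setminus D$. We claim that the Lipschitz constant of $u$ on $[z,z+\rho]$ tends to $0$ with $\rho$. If zeros of $u$ accumulate at $z$ from the right, this follows from the bound just proved. Otherwise we may assume that $u>0$ on some interval $(z,z+\rho_0]$. Then $z$ is the left endpoint of a component of $D$. By convexity of $u+\gamma$ and $u\ge0$, the limit $u'(z+)$ exists in $[0,\infty)$, and therefore $\int_{(z,z+\rho_0)}u\,d\kappa<\infty$. If $u'(z+)>0$, this contradicts \eqref{eq:test}. So $u'(z+)=0$, and the claim follows.

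The same argument applies to the left of $z$. Thus $u$ is differentiable at every $z\in U\setminus D$, with $u'(z)=0$ and $u'(x)\to0$ as $x\to z$. Hence $J\in C^1(U)$. Taking $g=1$ and discount rate $q$ gives $\varphi\in C^1(U)$.

\medskip\noindent
(vi) The Lipschitz property follows from \eqref{eq:J}, (G2) and (G4). Let $z$ be the left endpoint of $Q$, and let $B=(z,z+\rho)$ with $\rho$ small.

Suppose that \eqref{eq:test} fails. We have $G_B(x,y)\le C\min(x-z,y-z)$. Applying \eqref{eq:revuz} on intervals increasing to $B$, we obtain
\[
\PR_x(\tau<\tau^B)\le\Ex_x[A_{\tau^B-}]\le C\int_B\min(x-z,y-z)\,\lambda(dy).
\]
This tends to $0$ as $x\searrow z$, by dominated convergence. Also $\Ex_x[\tau^B]\to0$ and $\PR_x(X_{\tau^B}=z)\to1$. So $J(x)\to g(z)$ by \eqref{eq:markov}.

Conversely, suppose that $J(z+)=1$ for $g=\mathbf 1_{\{z\}}$. By \eqref{eq:scale}, in natural scale $J$ is a bounded convex function on $B$ with $J''\ge J\kappa$. For $z<x<\beta$ with $\beta\in B$,
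\[
\int_{(x,\beta)}(y-x)J(y)\,\kappa(dy)\le J(x)-J(\beta)+J'(\beta-)(\beta-x).
\]
The right-hand side stays bounded as $x\searrow z$. Since $J(z+)=1$, \eqref{eq:test} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) The function $\Omega(t):=\int_t^{1/2}\omega(s)\,ds/s$ tends to $\infty$ as $t\searrow0$. So there is an integrable $\psi_0\ge0$, vanishing outside $(0,1/4)$, with $\int\psi_0\Omega\,dt=\infty$. Let $D=\R^d$ and let $\tau$ have rate $\psi_0(x_1)$. Then $A$ is finite by the occupation formula for the first coordinate. The function $\varphi$ depends on $x_1$ only, and it is $C^1$ by Theorem \ref{thm:main}(ii) in dimension one.

Put $g(y):=\omega(|y|\wedge1)\,y_2/|y|$ and $g(0):=0$. For $0<|y|\le|x|$ and $h=|x-y|$, concavity gives
\[
|g(x)-g(y)|\le\omega(h)+2\omega(|y|)\min(1,h/|y|)\le3\omega(h).
\]
Suppose that $J\in C^1(\R^d)$, and let $B=B(0,1)$. As in the proof of Theorem \ref{thm:main}(ii), $G_B(g\lambda)\in C^1(B)$. Let $\Gamma(|x|)$ be the fundamental solution of $-\frac12\Delta$. Then $F(x):=\int_B\Gamma(|x-y|)g(y)\lambda(dy)$ differs from $G_B(g\lambda)$ by a harmonic function, so $F\in C^1(B)$. As $g$ is odd in $y_2$, we have $F(0)=0$ and
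\[
F(te_2)=\int_{B\cap\{y_2>0\}}\big(\Gamma(|y-te_2|)-\Gamma(|y+te_2|)\big)g(y)\,\lambda(dy).
\]
For $t>0$ the integrand is nonnegative. By Fatou's lemma,
\[
\partial_2F(0)\ge c\int_{B\cap\{y_2>0\}}\frac{y_2^2\,\omega(|y|)}{|y|^{d+1}}\,\psi_0(y_1)\,dy\ge c\int\psi_0\Omega\,dt=\infty.
\]
In the second step we wrote $y=(y_1,y')$ and kept the region where $y_1<|y'|<1/2$ and $y_2>|y'|/2$. This is a contradiction.

\medskip\noindent
(ii) We construct $w$ first and then read off the rate. Let $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. For $\eta\in(0,1/2)$ put
\[
P_\eta(x):=c_0\,\chi(x)\,(|x|^2+\eta^2)^{1/4}.
\]
The last factor is subharmonic because $d\ge2$. It is bounded in $C^1$ on $\{1/2\le|x|\le1\}$, uniformly in $\eta$. So we can fix $c_0>0$ such that $0\le P_\eta\le1/2$ and $\Delta P_\eta\ge-r$ for all $\eta$. Evaluating the gradient at $|x|=\eta$ shows that $\|\nabla P_\eta\|_\infty\to\infty$ as $\eta\searrow0$.

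For $n\ge1$ let $z_n:=2^{-n}e_1$, and choose $0<\rho_n\le2^{-n-3}$ with $\omega(\rho_n)\ge n^2\rho_n$. The balls $B(z_n,2\rho_n)$ are disjoint. Choose $\eta_n$ small, and then $\theta_n\in(0,1]$, such that
\[
v_n(x):=\theta_n\rho_n^2P_{\eta_n}\Big(\frac{x-z_n}{\rho_n}\Big)\qquad\text{satisfies}\qquad\|\nabla v_n\|_\infty=\frac1n.
\]
The supports are disjoint, so $v:=\sum_nv_n$ converges in $C^1(\R^d)$. Let $D:=\{v>0\}$ and
\[
\psi:=\frac{\frac12\Delta v+r(1-v)}{v}\qquad\text{on }D.
\]
This function is continuous and nonnegative. Let $\tau$ have rate $\psi$. We have $(\frac12\Delta-\psi-r)v=-r$ on the bounded set $D$, and $v=0$ off $D$. It\^o's formula for $e^{-rt-A_t}v(X_t)$ along an exhaustion of $D$ shows that $v=w$. So $\varphi\in C^1(\R^d)$.

Now define $g:=\sum_ng_n$, where
\[
g_n(x):=n^2\chi\Big(\frac{x-z_n}{2\rho_n}\Big)\Big(\cosh\big(\sqrt{2r}\,(x-z_n)\cdot e_1\big)-1\Big).
\]
Then $\|\nabla^jg_n\|_\infty\le Cn^2\rho_n^{2-j}$ for $j=0,1,2$. By concavity of $\omega$ and the choice of $\rho_n$,
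\[
|\nabla g_n(x)-\nabla g_n(y)|\le Cn^2\min(|x-y|,\rho_n)\le C\omega(|x-y|).
\]
As the supports are disjoint, $g\in C^1_c(\R^d)$ and $\nabla g$ has modulus $C\omega$. On $B(z_n,\rho_n)$ we have $(\frac12\Delta-r)g=rn^2$, and the process started in this ball does not leave it before $\tau$. Dynkin's formula gives $J-g=n^2w$ on the ball. So the maximum of $|\nabla(J-g)|$ there is $n$, and $J$ is not Lipschitz near $0$.

\medskip\noindent
(iii) By symmetry $w(x)=t\eta(t)$ with $t=|x|$ and $\eta>0$. By Theorem \ref{thm:main}(i), $\eta$ is $C^2$ on $(0,\infty)$. Equation \eqref{eq:w} gives
\[
(t^{d+1}\eta')'\le2t^{d+1}p\,\eta.
\]
Suppose that $w\in C^1(\R^d)$. Then $w(0)=0$ and $\nabla w(0)=0$, so $\eta(t)\to0$ and $t\eta'(t)\to0$ as $t\searrow0$. Integrating twice, we get
\[
\eta(t)\le\frac2d\int_0^tsp(s)\eta(s)\,ds.
\]
Taking the supremum over $t\le\rho$ yields $\int_0^\rho sp(s)\,ds\ge d/2$ for every $\rho>0$. This contradicts $\int_0^1sp(s)\,ds<\infty$.
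\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} M.~Aizenman and B.~Simon. Brownian motion and Harnack inequality for Schr\"odinger operators. \emph{Comm. Pure Appl. Math.}, 35:209--273, 1982.

\bibitem{Anc} A.~Ancona. Positive solutions of Schr\"odinger equations and fine regularity of boundary points. \emph{Math. Z.}, 272, 2012. arXiv:1009.4084.

\bibitem{BC} R.~F. Bass and Z.-Q. Chen. Brownian motion with singular drift. \emph{Ann. Probab.}, 31:791--817, 2003.

\bibitem{CL} S.~Christensen and K.~Lindensj\"o. General Markovian randomized equilibrium existence and construction in zero-sum Dynkin games for diffusions. arXiv:2412.09087, 2024.

\bibitem{CS} S.~Christensen and B.~Schultz. On the existence of Markovian randomized equilibria in Dynkin games of war-of-attrition-type. arXiv:2406.09820, 2024.

\bibitem{DGM} J.-P. D\'ecamps, F.~Gensbittel, and T.~Mariotti. Mixed-strategy equilibria in the war of attrition under uncertainty. arXiv:2210.08848, 2022.

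\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2nd edition, 1983.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1974.

\bibitem{Mir} C.~Miranda. \emph{Partial Differential Equations of Elliptic Type}. Springer, 2nd edition, 1970.

\bibitem{PW} A.~C. Ponce and N.~Wilmet. The Hopf lemma for the Schr\"odinger operator. \emph{Adv. Nonlinear Stud.}, 20, 2020. arXiv:2001.03341.

\bibitem{Ruf} J.~Ruf. One-dimensional Feynman--Kac regularity under the Engelbert--Schmidt conditions. arXiv:2608.29854, 2026.

\bibitem{Sch} B.~Schultz. On differentiability of reward functionals corresponding to Markovian randomized stopping times. arXiv:2411.11393, 2024.

\bibitem{Sim} B.~Simon. Schr\"odinger semigroups. \emph{Bull. Amer. Math. Soc.}, 7:447--526, 1982.

\end{thebibliography}

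\end{document}
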